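# Odd wheels and finite convergence of the symmetric tensor hierarchy for the completely positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong's semidefinite tensor hierarchy approximates the completely positive cone exactly in the limit. We study when a finite level suffices, for linear programs with $m$ equality constraints over the completely positive matrices supported on a graph $G$. Let $g$ be the least odd number $\ge5$ such that some vertex neighborhood contains a cycle of length $g$, with $g=\infty$ if there is none. If $m\le 2g$, almost every program with finite value is solved exactly at some level. If $g<\infty$ and $m=2g+1$, there is a nonempty open set of strictly feasible programs whose error at level $r$ is $\Omega(r^{-2})$, and $\Omega(r^{-4})$ even for Parrilo's stronger hierarchy. For matrices of order $n\ge6$ without a zero pattern, the threshold therefore lies between ten and eleven constraints. We also show that some level describes the cone exactly if and only if no neighborhood contains a path on four vertices, and that level one then suffices.

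Keywords: Completely positive cone, Tensor, Finite convergence, Zero pattern

Mathematics Subject Classification: 90C22, 90C25, 15B48, 14P10

## 1 Introduction

The *completely positive* cone $\mathcal C_n$ is generated by the matrices $xx^\top$ with $x\in\mathbb R^n_+$. Its dual $\mathcal C_n^*$ consists of the *copositive* matrices, whose quadratic forms are nonnegative on $\mathbb R^n_+$. Dong [Don13] approximated $\mathcal C_n$ from outside by cones $\mathcal{TD}_n^r$, obtained by collapsing symmetric tensors with doubly nonnegative slices. He identified them as the duals of the cones $\mathcal Q_n^r$ of Peña, Vera and Zuluaga [PVZ07], and deduced that their intersection is $\mathcal C_n$. His application to the stability number uses a further feature of the lifting: a zero in the matrix forces many zeros in the tensor. We ask how far exactness in the limit can be improved to exactness at a finite level, and how the answer depends on the zero pattern.

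Level zero was settled by Kogan and Berman [KB93]. Most results on higher levels concern Parrilo's cones $\mathcal K_n^r\supseteq\mathcal Q_n^r$ [Par00]. No single level equals $\mathcal C_n^*$ when $n\ge5$ [DDGH13]. The union of the levels equals $\mathcal C_5^*$ when $n=5$ [SV24], but for $n\geq 6$ it misses the Horn matrix padded with zeros [LV23]. For the stability number $\alpha$, level $\alpha-1$ is exact, already for $\mathcal Q_n^r$ [BV26].

The known uncertified matrices look degenerate, so one might expect a perturbation of the program to remove them. For polynomial optimization, Nie [Nie14] proved generic finite convergence of Lasserre's hierarchy under the archimedean condition. Huang, Nie and Yuan [HNY23] gave sufficient conditions for generalized moment problems, which include completely positive programs, and asked whether finite convergence is generic there. We find the exact number of constraints at which it stops being generic for completely positive programs, for every zero pattern.

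Sections 2 and 3 contain notation and known results. In Section 4 we give a sufficient condition for membership in some $\mathcal Q_n^r$. It shows that when $g=\infty$, every strictly feasible program with finite value is solved at a finite level. In Section 5 we show that the condition holds for almost all programs with finite value and $m\le2g$ (Theorem 4). In Section 6 we construct tensors concentrated at one vertex, and classify the patterns on which one level describes the cone (Theorem 5). Section 7 proves failure on an open set for $m=2g+1$ (Theorem 6). Without a zero pattern, and for $1\le m<\binom{n+1}2$, it follows that finite convergence is generic exactly when $n\le5$ or $m\le10$.

Outside Theorem 5, the level in our positive results depends on the instance, and we do not bound it.

## 2 Notation

We write $\mathcal S_n$ for the symmetric $n\times n$ matrices with the trace inner product, and $\mathcal D_n$ for the doubly nonnegative cone. Its dual $\mathcal D_n^*$ consists of the sums of a positive semidefinite and a nonnegative matrix. We omit the order when it is clear. Submatrices are denoted by $M_{IJ}$ and $M_I=M_{II}$, and $M^+$ is the pseudoinverse. The all-ones vector is $e$, the standard simplex is $\Delta$, and $\pi_T:=\prod_{i\in T}x_i$.

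A *zero* of a copositive matrix $M$ is a nonzero $u\ge0$ with $u^\top Mu=0$. We put $J(u):=\{j:(Mu)_j=0\}$. The optimality conditions at $u$ give
$$Mu\ge0,\qquad \operatorname{supp}u\subseteq J(u),\qquad M_{\operatorname{supp}u}\succeq0 .$$

Throughout, $G$ is a simple graph on $n$ vertices. Paths and cycles need not be induced. A *long odd cycle* has odd length at least five. A *wheel* consists of a cycle, its *rim*, and a further vertex, its *hub*, adjacent to the whole rim. Thus $g=g(G)$ is the least length of a long odd cycle that is the rim of a wheel in $G$. For the complete graph, $g=\infty$ if $n\le5$ and $g=5$ if $n\ge6$.

Let $\mathcal S(G)$ be the space of $X\in\mathcal S_n$ with $X_{ij}=0$ for all distinct nonadjacent $i,j$, and let $d$ be its dimension. Matrices on a subgraph are padded with zeros. The cone $\mathcal C(G):=\mathcal C_n\cap\mathcal S(G)$ is generated by the $xx^\top$ with $x\ge0$ supported on a clique. It is full-dimensional in $\mathcal S(G)$, and its dual in that space is
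$$\mathcal C(G)^*=\{M\in\mathcal S(G): M_K\text{ is copositive for every clique }K\}.$$
A *completion* of a matrix is a symmetric matrix that agrees with it on the diagonal and on the edges.

## 3 Approximation hierarchies with a zero pattern

The *slices* of a symmetric tensor $Z$ of order $r+2$ are the matrices $Z[\beta,:,:]$ with $\beta\in\{1,\dots,n\}^r$, and $\mathbf{Collapse}(Z):=\sum_\beta Z[\beta,:,:]$. The three hierarchies are
$$\begin{aligned}
\mathcal{TD}_n^r&:=\{\mathbf{Collapse}(Z): Z\text{ is symmetric with all slices in }\mathcal D_n\},\\
\mathcal Q_n^r&:=\Big\{M:(e^\top x)^r\,x^\top Mx=\textstyle\sum_{|\alpha|=r}x^\alpha\,x^\top M^{(\alpha)}x\text{ with all }M^{(\alpha)}\in\mathcal D_n^*\Big\},\\
\mathcal K_n^r&:=\Big\{M:\big(\textstyle\sum_i t_i^2\big)^r\sum_{i,j}M_{ij}t_i^2t_j^2\text{ is a sum of squares}\Big\}.
\end{aligned}$$
These cones are closed, $\mathcal Q_n^r\subseteq\mathcal Q_n^{r+1}\cap\mathcal K_n^r$, and $\mathcal{TD}_n^r=(\mathcal Q_n^r)^*$ [Don13]. Put
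$$\mathcal{TD}^r(G):=\mathcal{TD}_n^r\cap\mathcal S(G),\qquad \mathcal L^r(G):=(\mathcal K_n^r)^*\cap\mathcal S(G).$$

Given a linear map $\mathcal A:\mathcal S(G)\to\mathbb R^m$, a vector $b\in\mathbb R^m$ and $C\in\mathcal S(G)$, consider
$$p:=\inf\{\langle C,X\rangle:\mathcal AX=b,\ X\in\mathcal C(G)\},\tag{P}$$
$$\sup\{b^\top y: C-\mathcal A^*y\in\mathcal C(G)^*\}.\tag{D}$$
We call $C-\mathcal A^*y$ the *slack*. Replacing $\mathcal C(G)$ in (P) by $\mathcal{TD}^r(G)$ and by $\mathcal L^r(G)$ gives values $p_r\le s_r\le p$.

Strict feasibility refers to interiors in $\mathcal S(G)$. We use standard conic duality: if one of two dual programs is strictly feasible with finite value, the other attains that value. Weak duality also gives the following.

**Observation.** If $b^\top y=p$ and $C-\mathcal A^*y$ has a completion in $\mathcal Q_n^r$, then $p_r=p$.

We need two classical theorems.

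**Theorem 1** (Pólya; see [HLP52, Section 2.24]). *If a form $f$ is positive on $\Delta$, then $(e^\top x)^kf$ has nonnegative coefficients for large $k$.*

**Theorem 2** ([KB93]). *$\mathcal D_n\cap\mathcal S(G)=\mathcal C(G)$ if and only if $G$ has no long odd cycle.*

**Lemma 1.** *Let $\Gamma$ be a graph without long odd cycles. A symmetric matrix that is copositive on every clique of $\Gamma$ has a completion, with respect to $\Gamma$, in $\mathcal D^*$.*

*Proof.* The projection of $\mathcal D^*$ onto $\mathcal S(\Gamma)$ is closed, because a bound on the diagonal of a sum $P+N$ bounds its semidefinite part $P$. The dual of this projection is $\mathcal D\cap\mathcal S(\Gamma)=\mathcal C(\Gamma)$. Hence the projection equals $\mathcal C(\Gamma)^*$. □

The next lemma is also known [CHL70, Väl89]. We include the short proof.

**Lemma 2.** *Suppose $B$ is not copositive, but its proper principal submatrices are. Then* (a) *no nonzero $y\ge0$ satisfies $By\ge0$, and* (b) *the proper principal submatrices are positive semidefinite.*

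*Proof.* The form of $B$ is nonnegative on the boundary of the orthant and negative at some $w>0$.

(a) Given such a $y$, write $w=w'+ty$ with $t>0$ and $w'$ on the boundary. Expanding gives $w^\top Bw\ge0$, a contradiction.

(b) Suppose $y$ has a zero entry and $y^\top By<0$. Choose its sign so that $y^\top Bw\le0$. Then the form is negative on the ray $w+ty$, $t\ge0$. But $y$ must have a negative entry, so this ray meets the boundary. □

## 4 Certificates for matrices with small links

Let $M\in\mathcal C(G)^*$. A *circuit* of $M$ is a clique $T$ such that $M_T\succeq0$ and $\ker M_T$ is spanned by one vector $v$ with no zero entry. The entries of $v$ may have both signs. We extend $v$ by zeros and define the *link*
$$\operatorname{lk}(T):=\{j\notin T: j\text{ is adjacent to all of }T,\ (Mv)_j=0\}.$$
In this section we assume
$$|\operatorname{lk}(T)|<g\quad\text{for every circuit }T\text{ of }M,\tag{1}$$
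and we construct a completion of $M$ in some $\mathcal Q_n^r$.

Write $q=x^\top Mx$ and $q_I=x_I^\top M_Ix_I$. For $V\subseteq\operatorname{lk}(T)$, the columns of $M_{TV}$ are orthogonal to $v$, so they lie in the range of $M_T$. With $B:=M_V-M_{VT}M_T^+M_{TV}$ and $\bar x:=x_T+M_T^+M_{TV}x_V$, we get
$$q_{T\cup V}=\bar x^\top M_T\bar x+x_V^\top Bx_V.\tag{2}$$
Thus $M_{T\cup R}\succeq0$ is equivalent to $B_R\succeq0$ for $R\subseteq V$. Moreover,
$$Bx_V=(Mx)_V\quad\text{if }\operatorname{supp}x\subseteq T\cup V\text{ and }(Mx)_T=0.\tag{3}$$

**Lemma 3.** *Let $\hat M$ be the completion of $M$ with entry $\lambda$ on all nonedges. For large $\lambda$, the matrix $\hat M$ is copositive, its positive semidefinite principal submatrices are indexed by cliques, and $\hat M_{J(u)}\in\mathcal D^*$ for every zero $u$ of $\hat M$.*

*Proof.* If $\lambda>\max_iM_{ii}$, each nonedge gives a $2\times2$ block that is nonnegative and not semidefinite. This proves the second claim. By Lemma 2(b), a minimal noncopositive principal submatrix could contain no nonedge, which proves the first.

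Given a zero $u$, choose a zero $v$ with minimal support $T\subseteq\operatorname{supp}u$. Then $T$ is a circuit of $M$, since a second kernel vector would allow us to shrink the support. For small $\varepsilon>0$, the vector $u-\varepsilon v$ is again a zero. Hence $\hat Mu\ge\varepsilon\hat Mv\ge0$ and $J(u)\subseteq J(v)$.

It therefore suffices to treat the finitely many circuits with $v\ge0$, which do not depend on $\lambda$. Put $V=\operatorname{lk}(T)$. For large $\lambda$ we have $J(v)=T\cup V$. If $x_V\ge0$ is supported on a clique, then $x_T=sv_T-M_T^+M_{TV}x_V$ is nonnegative for large $s$, and (2) gives $x_V^\top Bx_V\ge0$. The set $V$ lies in a neighborhood and has fewer than $g$ vertices, so it contains no long odd cycle. By Lemma 1, adding a large $\lambda$ to $B$ on the nonedges gives a matrix in $\mathcal D^*$. Now apply (2). □

For the rest of this section, $M$ denotes this completion. Circuits and links are unchanged.

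We work in the ring $\mathbb R[x]/(e^\top x-1)$. Let $\mathcal P$ be the convex cone generated by the products $x^\alpha\ell^2$, where $\ell$ is a linear form. It contains $1=(e^\top x)^2$ and the forms of all matrices in $\mathcal D^*$. It is closed under multiplication by polynomials with nonnegative coefficients. By Theorem 1, it is therefore closed under multiplication by polynomials positive on $\Delta$. Homogenizing with powers of $e^\top x$ shows that $q\in\mathcal P$ implies $M\in\mathcal Q_n^r$ for some $r$.

We use ideals with an order unit, an idea taken from [BSS12] and applied to copositivity in [SV24]. For $h\in\mathcal P$ put
$$\mathcal I(h):=\{f: ch\pm f\in\mathcal P\text{ for some }c>0\}.$$
This is an ideal, because $ch\pm x_if=x_i(ch\pm f)+c\sum_{j\ne i}x_jh$.

For each zero $u\in\Delta$, fix a decomposition $M_{J(u)}=P^u+N^u$, where $P^u\succeq0$ and $N^u\ge0$ has zero diagonal. Define
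$$h_u:=q_{J(u)}+\sum_{i\notin J(u)}x_i,\qquad \mathcal P_0:=\mathcal P\cap\bigcap_u\mathcal I(h_u),\qquad \mathcal J:=\mathcal P_0-\mathcal P_0 .$$
Then $\mathcal J$ is an ideal contained in every $\mathcal I(h_u)$. The ideal $\mathcal I(h_u)$ contains $q_{J(u)}$, each $x_i$ with $i\notin J(u)$, and hence $q$. It also contains $x_ix_j$ whenever $N^u_{ij}>0$. Finally it contains $(P^ux)_i^2$, because $P^u_{ii}\,x^\top P^ux-(P^ux)_i^2$ is positive semidefinite.

Call a set $T$ *$u$-free* if $T\subseteq J(u)$ and $N^u_T=0$, and *free* if it is $u$-free for some zero $u$. A free set satisfies $M_T\succeq0$, so it is a clique.

**Lemma 4.**

(a) *If $T$ is not free, then $\pi_T\in\mathcal P_0$.*

(b) *For every $i$, $x_i(Mx)_i^2\in\mathcal P_0$.*

(c) *If $\pi_Tq\in\mathcal P+\mathcal J$, then $\pi_Tq\in\mathcal J$.*

*Proof.* (a) For each $u$, the monomial $\pi_T$ is divisible by one of the monomials just listed in $\mathcal I(h_u)$.

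(b) Membership in $\mathcal I(h_u)$ is clear if $i\notin J(u)$. Otherwise $x_i(Mx)_i\equiv x_i(P^ux)_i$ modulo $\mathcal I(h_u)$, so $x_i(Mx)_i^2\equiv x_i(P^ux)_i^2\equiv0$.

(c) Let $\pi_Tq=f+f'$ with $f\in\mathcal P$ and $f'\in\mathcal J$. Then $f$ lies in every $\mathcal I(h_u)$, so $f\in\mathcal P_0$. □

The next lemma is the reason for allowing circuits with mixed signs.

**Lemma 5.** *$q\in\mathcal J$.*

*Proof.* Suppose not. The ideal $\{f:fq\in\mathcal J\}$ is then proper, so its elements have a common complex root $\zeta$ with $e^\top\zeta=1$. This ideal contains $\mathcal J$. By Lemma 4(a), $U:=\operatorname{supp}\zeta$ is free, so $M_U\succeq0$. By Lemma 4(b), $M_U\zeta_U=0$. A minimal $T\subseteq U$ with $M_T$ singular is a circuit, and $\pi_T(\zeta)\neq0$. By Lemma 4(c), we obtain a contradiction once we prove
$$\pi_Tq\in\mathcal P+\mathcal J.\tag{4}$$

Let $V$ be the set of $j\notin T$ for which $T\cup\{j\}$ is free. Then $V\subseteq\operatorname{lk}(T)$. Let $\Gamma$ be the graph on $V$ in which $j,k$ are adjacent when $T\cup\{j,k\}$ is free. It is a subgraph of $G$. By Lemma 4(a), $\pi_Tq\equiv\pi_Tq_{T\cup V}$ modulo $\mathcal J$.

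If $T\cup V\subseteq J(u)$ for some zero $u$, then (4) follows from Lemma 3. This covers the case $T=\{i\}$, with $u=e_i$. So assume that no such zero exists, and in particular $|T|\ge2$. A path on four vertices in $\Gamma$ forms, together with two vertices of $T$, a wheel with a rim of length five. By (1),
$$|V|\le4,\quad\text{or }\Gamma\text{ has no path on four vertices}.\tag{5}$$
In either case $\Gamma$ has no long odd cycle.

We claim that the matrix $B$ in (2) is copositive on every clique of $\Gamma$. The claim implies (4) by (2) and Lemma 1, since $\pi_Tx_jx_k\in\mathcal J$ for every nonedge $jk$ of $\Gamma$.

Suppose $R$ is a minimal clique of $\Gamma$ with $B_R$ not copositive. The blocks of $B$ on vertices and edges of $\Gamma$ are semidefinite, so $|R|\ge3$. Take distinct $j,k\in R$ and a zero $u$ for which $T\cup\{j,k\}$ is $u$-free. From $u^\top Mu=0$ we get $P^uu=0$, and then $N^uu=0$. Thus the rows of $N^u$ indexed by $\operatorname{supp}u$ vanish, and
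$$T\cup\{j,k\}\cup\operatorname{supp}u\ \text{ is }u\text{-free}.\tag{6}$$
In particular $\operatorname{supp}u\subseteq T\cup V$. Put $y=u_V$. By (3), $By=(Mu)_V\ge0$, and this vector is nonzero because $T\cup V\not\subseteq J(u)$.

By Lemma 2(a), $y_l>0$ for some $l\notin R$. By (6), $l$ is adjacent to $j$ in $\Gamma$ and $B_{\{j,k,l\}}\succeq0$. So $\Gamma$ has a path on four vertices, and (5) forces $|R|=3$ and $V=R\cup\{l\}$. Hence $l$ does not depend on the pair $j,k$, and $B_{\{j,k,l\}}\succeq0$ for all three pairs.

Put $B':=B_R-B_{Rl}B_{ll}^+B_{lR}$, noting that $B_{Rl}=0$ if $B_{ll}=0$. The $2\times2$ principal submatrices of $B'$ are semidefinite, and $B'\preceq B_R$ is not copositive. Since $(By)_l=(Mu)_l=0$, we have $B'y_R=(By)_R$, which is nonnegative and nonzero. This contradicts Lemma 2(a) for $B'$. □

**Theorem 3.** *If $M\in\mathcal C(G)^*$ satisfies* (1)*, then $M$ has a completion in $\mathcal Q_n^r$ for some $r$.*

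*Proof.* We show that $q\in\mathcal P$. The ideal $\mathcal J$ is generated by finitely many elements of $\mathcal P_0$. Let $h$ be their sum, so that $\mathcal J\subseteq\mathcal I(h)$.

We first show that each $u\in\Delta$ has a neighborhood $O$ in $\Delta$, and a polynomial $w$ positive on $O$, such that for all small $\varepsilon>0$,
$$w(q-\varepsilon h)=\sum_k\sigma_kf_k\quad\text{with }f_k\in\mathcal P_0\text{ and polynomials }\sigma_k\text{ positive on }O.\tag{7}$$
If $q(u)>0$, take $w=f_1=\sum_ix_i(Mx)_i^2$ and $\sigma_1=q-\varepsilon h$.

If $u$ is a zero, put $I=\operatorname{supp}u$, $J=J(u)$ and $w=\pi_I$. Write $q=q_J+\sum_{i\notin J}x_i\ell_i$ with linear forms satisfying $\ell_i(u)=2(Mu)_i>0$. For $i\notin J$, the matrix $M_{I\cup\{i\}}$ is not semidefinite, so $wx_i\in\mathcal P_0$. Then $wq_J=wq-\sum_{i\notin J}wx_i\ell_i$ lies in every $\mathcal I(h_{u'})$, and hence in $\mathcal P_0$. Choose $c>0$ with $ch_u-h\in\mathcal P$. Then $w(ch_u-h)\in\mathcal P\cap\mathcal J=\mathcal P_0$, and
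$$w(q-\varepsilon h)=\varepsilon\,w(ch_u-h)+(1-\varepsilon c)\,wq_J+\sum_{i\notin J}(\ell_i-\varepsilon c)\,wx_i$$
has the form (7).

Cover $\Delta$ by finitely many such neighborhoods $O_a$. Fix one $\varepsilon$ for all of them, with data $w_a,\sigma_{ak},f_{ak}$ in (7). By Lemma 5, $q-\varepsilon h=f'-f''$ with $f',f''\in\mathcal P_0$. Let $f$ be the sum of $f'$, $f''$ and all $f_{ak}$. Since $f\in\mathcal I(h)$, there is $\delta>0$ with $\varepsilon h-\delta f\in\mathcal P$.

Take a continuous partition of unity $\varphi_a$ with supports in $O_a$. Approximate $\varphi_a/w_a$ uniformly on $\Delta$ by polynomials $\tau_a$. We have
$$q-\varepsilon h=\sum_{a,k}\tau_a\sigma_{ak}f_{ak}+\Big(1-\sum_a\tau_aw_a\Big)(f'-f'').$$
For close enough approximations, the multipliers of $f_{ak}$, $f'$ and $f''$ all exceed $-\delta$ on $\Delta$. Hence $q-\varepsilon h+\delta f\in\mathcal P$. Adding $\varepsilon h-\delta f$ gives $q\in\mathcal P$. □

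When $g=\infty$, condition (1) always holds, and duality gives the following.

**Corollary 1.** *If $g=\infty$ and* (P) *is strictly feasible with finite value, then $p_r=p$ for large $r$.*

## 5 Finite convergence with at most $2g$ constraints

We now show that each element of a link costs two constraints. Stratification is a standard tool for genericity in semialgebraic convex optimization [BDL11]. The particular count below uses the fact that faces of $\mathcal C(G)$ are generated by matrices of rank one. For the basic facts on semialgebraic sets, see [BCR98, Chapter 2].

**Lemma 6.** *Fix $\mathcal A$. For all $(b,C)$ outside a semialgebraic set of dimension less than $m+d$, the following holds. If $X$ is feasible for* (P)*, $M$ is a feasible slack for* (D)*, and $\langle M,X\rangle=0$, then every circuit $T$ of $M$ satisfies*
$$2|\operatorname{lk}(T)|+1\le m .$$

*Proof.* Put $F_M:=\mathcal C(G)\cap M^\perp$. Fix $T$, a set $V$ of size $k$ with $2k+1>m$, and an integer $f$. Consider the $M\in\mathcal C(G)^*$ for which $T$ is a circuit with link $V$ and $\dim F_M=f$. They form a semialgebraic set, which is a finite union of smooth semialgebraic manifolds. It suffices to treat one such manifold $\Sigma$, of codimension $c$ in $\mathcal S(G)$.

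Let $W$ be the normal space to $\Sigma$ at a point $M$. For $X\in F_M$, the function $\langle\cdot,X\rangle$ is nonnegative on $\Sigma$ and vanishes at $M$. Hence $F_M\subseteq W$ and $f\le c$.

If $f<c$, the relevant pairs $(b,C)=(\mathcal AX,M+\mathcal A^*y)$, with $M\in\Sigma$ and $X\in F_M$, form a set of dimension at most $(d-c)+f+m<d+m$.

Suppose $f=c$, so that $W=\operatorname{span}F_M$. The matrix $M_{T,T\cup V}$ has rank $|T|-1$. Therefore
$$Y:=\{z:\operatorname{supp}z\subseteq T\cup V,\ (Mz)_T=0\}$$
has dimension $k+1$. Along a smooth curve $M(t)$ in $\Sigma$ through $M$, the kernel vector $v(t)$ is smooth once one entry is normalized to $1$. For $z\in Y$ we have $z^\top M(t)v(t)=0$. Differentiating gives $z^\top\dot Mv=0$, because $\dot v$ is supported on $T$. Thus $W$ contains the $(k+1)$-dimensional space
$$W_0:=\{vz^\top+zv^\top:z\in Y\}.$$

The space $W$ is spanned by matrices $uu^\top\in F_M$. The span of these vectors $u$ contains the range of every matrix in $W$, so it contains $Y$. Let $\Pi$ be the orthogonal projection onto $v^\perp$. Then $k$ of the vectors $\Pi u$ are linearly independent, and so are the corresponding matrices $\Pi uu^\top\Pi$. The map $X\mapsto\Pi X\Pi$ on $W$ therefore has rank at least $k$, and its kernel contains $W_0$. Hence $c\ge2k+1>m$. The relevant matrices $C$ lie in $\Sigma+\operatorname{range}\mathcal A^*$, whose dimension is at most $d-c+m<d$. □

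**Theorem 4.** *Let $m\le2g$ and fix any $\mathcal A$. For all $(b,C)$ outside a semialgebraic set of lower dimension, if $p$ is finite then $p_r=p$ for large $r$.*

*Proof.* Exclude the set of Lemma 6. Also exclude the pairs with $b$ on the boundary of $\mathcal A(\mathcal C(G))$, or with $C$ on the boundary of $\mathcal C(G)^*+\operatorname{range}\mathcal A^*$. For the remaining data, each of (P) and (D) is strictly feasible whenever it is feasible.

If $p$ is finite, (D) therefore attains $p$, and then so does (P). By Lemma 6, every link of an optimal slack has size at most $(m-1)/2<g$. Apply Theorem 3 and the Observation. □

## 6 Tensors concentrated at a vertex

The lower bounds rest on one fact. After rescaling around a vertex, every level contains approximations of all doubly nonnegative matrices on the surrounding subgraph. This is a quantitative form, adapted to zero patterns, of the obstructions in [DDGH13, LV23].

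Let $G_0$ be a subgraph of $G$ with vertices labelled $0,1,\dots,k$. Assume that in $G_0$ the vertex $0$ is adjacent to all others, and that $G_0-0$ has no isolated vertex. Put $D_\varepsilon:=\mathbf{Diag}(1,\varepsilon,\dots,\varepsilon)$.

**Lemma 7.** *Let $Y\in\mathcal S(G_0)$ be doubly nonnegative and let $\eta>0$. There is $\theta\in(0,1]$ such that for every $r\ge1$ there are $Y',Y''\in\mathcal S(G_0)$, within distance $\eta$ of $Y$, with*
$$D_{\theta/r}Y'D_{\theta/r}\in\mathcal{TD}^r(G),\qquad D_{\theta/r^2}Y''D_{\theta/r^2}\in\mathcal L^r(G).$$

*Proof.* After a small perturbation we may assume that $Y\succ0$ and $Y_{0i}>0$ for all $i$. The constants below depend only on $Y$ and $G_0$.

*The tensor hierarchy.* Put $\xi_0=1$. Define a linear functional $L_0$ on $\mathbb R[\xi_1,\dots,\xi_k]$ by $L_0(\xi_i\xi_j)=Y_{ij}$ for $0\le i,j\le k$, and $L_0=0$ on monomials of degree at least three. Let $\nu$ be the sum, over the edges $ij$ of $G_0-0$, of Lebesgue measure on the unit square in the $(\xi_i,\xi_j)$-plane. For a large number $\tau$, set
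$$L(f):=L_0(f)+\tau^{-5/2}\int f(\tau\xi_1,\dots,\tau\xi_k)\,d\nu .$$
Then $L$ is nonnegative on monomials and vanishes on those whose support contains a nonedge.

We check that $[L(\xi^\alpha\xi_i\xi_j)]_{i,j=0}^k\succeq0$ for every $\alpha$. If $|\alpha|\ne1$, both summands are semidefinite. If $\xi^\alpha=\xi_l$, let $S$ consist of $l$ and its neighbors in $G_0-0$. At a vector $a$, the two summands take the values
$$Y_{0l}a_0^2+2a_0\sum_{j\in S}Y_{lj}a_j\ge-c_1\sum_{j\in S}a_j^2,$$
$$\tau^{-3/2}\int\xi_l\Big(a_0+\tau\sum_{j\in S}a_j\xi_j\Big)^2d\nu\ge c_2\tau^{1/2}\sum_{j\in S}a_j^2 .$$
Here $c_2>0$, because $1$ and the $\xi_j$ with $j\in S$ are linearly independent in $L^2(\xi_l\,d\nu)$. So the sum is nonnegative for large $\tau$.

Let $\varepsilon=\theta/r$ and $\hat\xi=D_\varepsilon\xi$. The symmetric tensor $Z[\beta]:=L(\hat\xi_{\beta_1}\cdots\hat\xi_{\beta_{r+2}})$ has doubly nonnegative slices. Its collapse is $D_\varepsilon Y'D_\varepsilon$, where
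$$Y'_{ij}=L\Big(\xi_i\xi_j\big(1+\tfrac\theta r(\xi_1+\dots+\xi_k)\big)^r\Big).$$
The coefficients of $(1+\theta s/r)^r$ are at most those of $\exp(\theta s)$. So as $\theta\to0$, the entry $Y'_{ij}$ tends to $L(\xi_i\xi_j)=Y_{ij}+O(\tau^{-1/2})$, uniformly in $r$. Choose $\tau$ large and then $\theta$ small.

*Parrilo's hierarchy.* We work on the sphere $t_0^2+\dots+t_k^2=1$, with local coordinates $t_1,\dots,t_k$ at the point $t_0=1$. Write $f_\alpha$ for the Taylor coefficients of a function $f$ there. With $\varepsilon=\theta/r^2$, put
$$L_1(f):=Y_{00}f_0+\varepsilon\sum_{i\ge1}Y_{0i}f_{2e_i}+\varepsilon^2\sum_{1\le i\le j}Y_{ij}f_{2e_i+2e_j}.$$
For a polynomial $h$, set $\tilde h_\alpha=\varepsilon^{|\alpha|/2}h_\alpha$ and $a=(\tilde h_0,\tilde h_{2e_1},\dots,\tilde h_{2e_k})$. Then
$$L_1(h^2)=a^\top Ya+\sum_{i\ge1}Y_{0i}\tilde h_{e_i}^2+\sum_{1\le i<j}Y_{ij}\tilde h_{e_i+e_j}^2+\text{cross terms}.$$
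Each cross term is a constant times $\tilde h_0\tilde h_\alpha$ or $\tilde h_{e_i}\tilde h_\alpha$, where $|\alpha|\in\{3,4\}$ and $\alpha$ is supported within an edge of $G_0-0$. Completing squares gives
$$L_1(h^2)\ge-c_3\sum_\alpha\varepsilon^{|\alpha|}h_\alpha^2,\tag{8}$$
with the sum over these $\alpha$.

For each edge $ij$ of $G_0-0$, parametrize the corresponding two-dimensional sphere by
$$(t_0,t_i,t_j)=(\cos\phi\cos\psi,\ \sin\phi,\ \cos\phi\sin\psi),\qquad|\phi|,|\psi|\le\pi .$$
Let $\chi(\phi)=(2r+1)^{-1}\sum_{|l|\le r}\cos l\phi$ and $\kappa=\chi(\phi)^3\chi(\psi)^3$. Let $\mu$ be the sum over the edges of the images of the measure $r^2\kappa^2\,d\phi\,d\psi$. Since $|\chi(\phi)|\le\min\{1,\pi/(r|\phi|)\}$,
$$\int(t_1^2+\dots+t_k^2)^s\,d\mu=O(r^{-2s}),\qquad s=0,1,2.\tag{9}$$

If $\deg h\le r+2$, then $h\kappa$ is a trigonometric polynomial of degree at most $4r+2$ in each angle. By Parseval's identity and the Cauchy–Schwarz inequality, its derivatives of order $s\le4$ at the origin are $O(r^s\|h\|_{L^2(\mu)})$. We have $\kappa(0,0)=1$, and the derivatives of $\kappa$ of order $s$ are $O(r^s)$. The product and chain rules therefore give
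$$h_\alpha^2=O(r^{2|\alpha|})\int h^2\,d\mu$$
for each $\alpha$ in (8). Hence, for a suitable $c_4>0$, the functional $L_2(f):=L_1(f)+c_4\theta^3\int f\,d\mu$ is nonnegative on all such squares $h^2$.

Put $X_{ij}:=L_2(t_i^2t_j^2)$. Then $X\in\mathcal S(G_0)$. For $M\in\mathcal K_n^r$, the function $\sum M_{ij}t_i^2t_j^2$ is a sum of such squares on the sphere, so $\langle M,X\rangle\ge0$. Thus $X\in\mathcal L^r(G)$. Finally, (9) and $t_0^2=1-\sum_{i\ge1}t_i^2$ give $D_\varepsilon^{-1}XD_\varepsilon^{-1}=Y+O(\theta)$, uniformly in $r$. □

A first consequence is the analogue of Theorem 2 for all higher levels.

**Theorem 5.** *The following are equivalent:*

1. *no vertex neighborhood of $G$ contains a path on four vertices;*
2. *$\mathcal{TD}^1(G)=\mathcal C(G)$;*
3. *$\mathcal{TD}^r(G)=\mathcal C(G)$ for some $r$;*
4. *$\mathcal L^r(G)=\mathcal C(G)$ for some $r$.*

*Proof.* Assume 1, and let $X=\mathbf{Collapse}(Z)\in\mathcal{TD}^1(G)$. By symmetry and nonnegativity, $Z[i,j,k]=0$ unless $\{i,j,k\}$ is a clique. So the slice $Z[i,:,:]$ is supported on the subgraph induced by $i$ and its neighbors. This subgraph has no cycle of length five or more. By Theorem 2, each slice is completely positive, and hence so is $X$. This proves 2. Clearly 2 implies 3, and 3 implies 4.

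If 1 fails, the vertex and the path form a subgraph $G_0$ containing a five-cycle. By Theorem 2, some doubly nonnegative $Y\in\mathcal S(G_0)$ is not completely positive. For small $\eta$, neither is the matrix $Y''$ of Lemma 7. Positive diagonal scaling preserves $\mathcal C_n$, so 4 fails. □

## 7 Failure with $2g+1$ constraints and an example

Assume $g<\infty$. Let $G'$ be a subgraph of $G$ consisting of:

- a rim $1,\dots,g$, with indices modulo $g$;
- a nonempty set of hubs, each joined to the whole rim;
- any set of edges of $G$ between hubs;
- any set of chords of $G$ of the form $\{a,a+2\}$.

Put $d':=\dim\mathcal S(G')$, the number of vertices plus edges of $G'$. Let $\mathcal U$ be the orthogonal complement of $\mathcal S(G')$ in $\mathcal S(G)$.

Define $H\in\mathcal S(G)$ by $H_{aa}=1$ and $H_{a,a+1}=-1$ on the rim, $H_{ab}=1$ on all other edges of $G$ between rim vertices, and zero elsewhere. For $x\ge0$ supported on a clique,
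$$x^\top Hx=\Big(\sum_{a=1}^gx_a\Big)^2-4\sum_{a=1}^gx_ax_{a+1}\ge0,$$
by the Motzkin–Straus inequality for triangle-free graphs [MS65]. So $H\in\mathcal C(G)^*$. When $G$ is complete, $H$ is the Horn matrix padded with zeros. Put
$$F:=\mathcal C(G')\cap H^\perp,\qquad W:=\{X\in\mathcal S(G'):(HX)_{aa}=0,\ a=1,\dots,g\},\qquad\mathcal U':=\mathcal U+\mathbb RH .$$

**Lemma 8.** *The cone $F$ spans $W$, and $\dim W=d'-g$. Every matrix in $\mathcal C(G)^*$ orthogonal to $F$ lies in $\mathcal U'$.*

*Proof.* The equations of $W$ determine the diagonal entries on the rim, so $\dim W=d'-g$. If $xx^\top\in F$, then $x_a(Hx)_a=0$ for all $a$. Hence $F\subseteq W$.

Since $g$ is odd, the vectors $z_a:=e_a+e_{a+1}$ and the unit vectors of the hubs are linearly independent. The cone $F$ contains $xx^\top$ for each of the following vectors $x$:

- $z_a$, $e_k$ and $z_a+e_k$, for each rim index $a$ and hub $k$;
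- $e_k+e_l$, for each edge $kl$ of $G'$ between hubs;
- $z_a+z_{a+1}$, for each chord $\{a,a+2\}$ of $G'$.

These are $d'-g$ linearly independent matrices, so $F$ spans $W$.

A matrix $M'\in\mathcal S(G)$ orthogonal to $W$ equals $\Theta H+H\Theta$ modulo $\mathcal U$, with $\Theta$ diagonal. If also $M'\in\mathcal C(G)^*$, then $z_a$ is a zero of the block $M'_{\{a,a+1\}}$, which forces $M'_{aa}=M'_{a+1,a+1}$. Thus $\Theta$ is constant on the rim, and $M'\in\mathcal U'$. □

**Theorem 6.** *Let $g<\infty$ and $m=2g+1$. There is a nonempty open set $\Omega$ of data $(\mathcal A,b,C)$ on which* (P) *and* (D) *are strictly feasible, and each instance in $\Omega$ has a constant $c>0$ with*
$$p-p_r\ge c\,r^{-2},\qquad p-s_r\ge c\,r^{-4}\qquad\text{for all }r\ge1 .$$
*More generally, this holds whenever $d'-g\le m\le d'-1$ for a subgraph $G'$ as above.*

*Proof.* A single wheel has $d'=3g+1$, so it suffices to prove the general statement.

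*The open set.* Consider tuples $(\mathcal A,y,D,N,X_0)$ as follows. The vector $y\in\mathbb R^m$ is arbitrary. The matrix $D$ is positive diagonal, with ones outside the rim. The matrix $N\in\mathcal U$ is positive in every position allowed by $\mathcal U$, and $X_0$ is in the relative interior of $F$. Finally,
$$\mathcal A\text{ is surjective},\qquad\ker\mathcal A\cap D^{-1}WD^{-1}=\{0\},\qquad\operatorname{range}\mathcal A^*\cap D\,\mathcal U'D=\{0\}.\tag{10}$$
The conditions (10) are open. They hold for $D=I$ and a surjective $\mathcal A$ with $W\subseteq\operatorname{range}\mathcal A^*\subseteq(\mathcal U')^\perp$. Such a map exists because $d'-g\le m\le d'-1$.

The triple $(D,N,X_0)$ has $g+(d-d')+(d'-g)=d$ parameters. So the tuples form a nonempty manifold of the same dimension as the data space. Map each tuple to data by
$$M:=D(H+N)D,\qquad X:=D^{-1}X_0D^{-1},\qquad b:=\mathcal AX,\qquad C:=M+\mathcal A^*y .$$
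Since $\langle M,X\rangle=0$, both $X$ and $y$ are optimal.

Every primal optimum lies in $\mathcal C(G)\cap M^\perp=D^{-1}FD^{-1}$, so it equals $X$ by (10). Every optimal slack is orthogonal to $X$, and hence to this whole face. By Lemma 8 it lies in $D\,\mathcal U'D$, so $y$ is the only dual optimum by (10). The data thus determine $X$, $y$ and $M$, and the diagonal of $M$ determines $D$. Our continuous map is therefore injective. By invariance of domain, its image $\Omega$ is open. Both programs stay feasible under small changes of $b$ and $C$, so both are strictly feasible on $\Omega$.

*The gap.* Fix an instance in $\Omega$. Label one hub $0$, and let $G_0$ be the wheel that it forms with the rim. Let $A_0$ be the adjacency matrix of the rim cycle, whose least eigenvalue is $-2\cos(\pi/g)$. The matrix
$$Y:=D^{-1}\big(2\cos(\pi/g)I_g+A_0\big)D^{-1},$$
supported on the rim, is doubly nonnegative. It satisfies $\langle M,Y\rangle=2g(\cos(\pi/g)-1)<0$. Choose $\eta,\delta>0$ such that
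$$\sum_{a,a'=1}^gM'_{aa'}\tilde Y_{aa'}\le-\delta\quad\text{whenever }\|M'-M\|\le\eta\text{ and }\|\tilde Y-Y\|\le\eta.\tag{11}$$
The feasible set of (D) is closed and convex, and its optimum is unique. So there is $\gamma_0>0$ such that every feasible slack with objective value above $p-\gamma_0$ is within $\eta$ of $M$.

Let $\gamma$ be the gap of either relaxation at level $r$. We may assume $\gamma<\gamma_0$. By duality for the relaxation, there is a feasible slack $M'$ of (D) that is nonnegative on the relaxed cone and has $\langle M',X\rangle=\gamma$. In particular $\|M'-M\|\le\eta$.

For $0\le a\le g$, the matrix $E_a:=e_0e_a^\top+e_ae_0^\top$ lies in $D^{-1}WD^{-1}$. Since $X$ is in the relative interior of its face, $X\pm\rho E_a\in\mathcal C(G)$ for a fixed $\rho>0$. Pairing with $M'$ gives $|M'_{0a}|\le\gamma/\rho$.

Now take the matrix $D_\varepsilon\tilde YD_\varepsilon$ that Lemma 7 places in the relaxed cone. Here $\varepsilon=\theta/r$ for $\mathcal{TD}^r(G)$, and $\varepsilon=\theta/r^2$ for $\mathcal L^r(G)$. By (11),
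$$0\le\langle M',D_\varepsilon\tilde YD_\varepsilon\rangle\le c_5\gamma-\delta\varepsilon^2,$$
with $c_5>0$ independent of $r$. Hence $\gamma\ge\delta\varepsilon^2/c_5$, which gives both bounds. □

*Remark 1.* The order $r^{-4}$ is the worst-case order announced in [TBG+26] for sum-of-squares hierarchies on compact sets satisfying an archimedean condition and a constraint qualification. Their lower bounds come from particular polynomials. In Theorem 6, a gap of at least this order survives all small perturbations of the data.

**Corollary 2.** *Let $G$ be complete and $1\le m<\binom{n+1}2$. For either hierarchy, almost every program with finite value is solved at some level if and only if $n\le5$ or $m\le10$.*

*Proof.* Sufficiency follows from Theorem 4 and Fubini's theorem. Let $n\ge6$. With $k$ hubs, $d'$ takes every integer value from $10+6k$ to $\binom{k+6}2$. For $k=1,\dots,n-5$, these ranges cover all integers from $16$ to $\binom{n+1}2$. So Theorem 6 applies to every $m$ with $11\le m<\binom{n+1}2$. □

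**Corollary 3.** *For $n\ge6$, a nonempty relatively open subset of the boundary of $\mathcal C_n$ lies in the interior of $(\mathcal K_n^r)^*$, and hence of $\mathcal{TD}_n^r$, for every $r$.*

*Proof.* Take $G'=G$ complete, so that $\mathcal U=\{0\}$. Let $X=D^{-1}X_0D^{-1}$ as above, with $D_{11}=1$. By Lemma 8, the only hyperplane supporting $\mathcal C_n$ at $X$ has normal $DHD$. So $(D,X_0)\mapsto X$ is injective. Its domain and the boundary of $\mathcal C_n$ are both topological manifolds of dimension $d-1$, so its image is relatively open.

If $X$ were on the boundary of $(\mathcal K_n^r)^*$, then $DHD$ would lie in $\mathcal K_n^r$. This is impossible by Lemma 7 and (11), since the hub rows of $DHD$ vanish. □

**Example 1.** Let $G$ be the wheel with hub $0$ and rim $1,\dots,5$. Consider the program with eleven constraints
$$\min\Big\{\sum_{a=1}^5X_{aa}: X_{00}=6,\ \ X_{0a}=2,\ \ X_{a,a+1}=1\ \ (a=1,\dots,5),\ \ X\in\mathcal C(G)\Big\}.$$
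Its value is $10$, with slack $H$ and solution $X=e_0e_0^\top+\sum_a(z_a+e_0)(z_a+e_0)^\top$.

Here $F$ is the sum of five copies of $\mathcal C_2$, written in the bases $(z_a,e_0)$. The solution is the sum of the interior points $\left(\begin{smallmatrix}1&1\\1&6/5\end{smallmatrix}\right)$ of these copies, so it lies in the relative interior of $F$. The constraints fix exactly the entries outside the rim diagonal, so (10) holds with $D=I$. Thus no level of either hierarchy solves this program, or any program with nearby data. This happens although $\mathcal C(G)$ is a sum of five copies of $\mathcal D_3$, so that the program itself is a small semidefinite program.

## 8 Conclusion and Future work

Finite exactness of the semidefinite tensor hierarchy is governed by the vertex neighborhoods of the zero pattern. If they contain no path on four vertices, level one describes the cone. Otherwise no level does. If they contain no long odd cycle, every strictly feasible program with finite value is still solved at some level. If their shortest long odd cycle has length $g$, generic finite convergence holds up to $2g$ constraints and fails at $2g+1$. Passing to Parrilo's larger relaxations changes none of these thresholds.

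Two questions remain open here. The first is to bound the level in Theorem 4 in terms of the distance of the data from the exceptional set. The second is to determine, for a general graph, all values $m>2g+1$ for which generic finite convergence fails. Corollary 2 answers this for complete graphs.

## References

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[BDL11] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res. **36** (2011), 55–70.

[BSS12] S. Burgdorf, C. Scheiderer, and M. Schweighofer, *Pure states, nonnegative polynomials and sums of squares*, Comment. Math. Helv. **87** (2012), 113–140.

[BV26] J. Baek and L. F. Vargas, *Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices*, arXiv:2609.01010, 2026.

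[CHL70] R. W. Cottle, G. J. Habetler, and C. E. Lemke, *On classes of copositive matrices*, Linear Algebra Appl. **3** (1970), 295–310.

[DDGH13] P. J. C. Dickinson, M. Dür, L. Gijben, and R. Hildebrand, *Scaling relationship between the copositive cone and Parrilo's first level approximation*, Optim. Lett. **7** (2013), 1669–1679.

[Don13] H. Dong, *Symmetric tensor approximation hierarchies for the completely positive cone*, SIAM J. Optim. **23** (2013), 1850–1866.

[HLP52] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[HNY23] L. Huang, J. Nie, and Y.-X. Yuan, *Finite convergence of Moment-SOS relaxations with non-real radical ideals*, arXiv:2309.15398, 2023.

[KB93] N. Kogan and A. Berman, *Characterization of completely positive graphs*, Discrete Math. **114** (1993), 297–304.

[LV23] M. Laurent and L. F. Vargas, *Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph*, Math. Oper. Res. **48** (2023), 1017–1043.

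[MS65] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math. **17** (1965), 533–540.

[Nie14] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program. **146** (2014), 97–121.

[Par00] P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, Ph.D. thesis, California Institute of Technology, 2000.

[PVZ07] J. Peña, J. Vera, and L. F. Zuluaga, *Computing the stability number of a graph via linear and semidefinite programming*, SIAM J. Optim. **18** (2007), 87–105.

[SV24] M. Schweighofer and L. F. Vargas, *Sum-of-squares certificates for copositivity via test states*, SIAM J. Appl. Algebra Geom. **8** (2024), 797–820.

[TBG+26] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

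[Väl89] H. Väliaho, *Almost copositive matrices*, Linear Algebra Appl. **116** (1989), 121–134.
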